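\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ON}{\mathrm{ON}}

\begin{document}

\title{How Much Waiting Helps Online Revenue Maximization for Green Data Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A green data center can profit from patient clients by holding their jobs until free energy appears. We determine how much this helps an online scheduler of non-preemptive jobs. Suppose that every job's length is at most a fraction $L<1$ of its time window, and that green energy is $\rho$ times as profitable as on-peak brown energy. We prove that, for fixed $L$ and $\rho\to\infty$, every randomized algorithm has competitive ratio at least $(\ln\rho)/R-O(\ln\ln\rho)$, where $R>1$ solves $R-\ln R=1+\ln(1/L)$. When all jobs require the same number of machines, we attain the ratio $(\ln\rho)/R+O(1)$, so the constant $1/R$ is exact for every $L$. For arbitrary machine requirements and $L\le 1/2$, the optimal ratio is $\Theta(1+\ln\rho/\ln(1/L))$. Our algorithms postpone their admission decisions and use an exact energy forecast over each job's window. The lower bound holds with or without these freedoms. Finally, if start times must be fixed on arrival and clients may ask for different service qualities, no randomized algorithm has ratio below $\rho$, however small $L$ is.
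\end{abstract}

\section{Introduction}

In this paper, we study the limits of online scheduling in a data center that runs on both free \emph{green energy} and purchased \emph{brown energy}. Its revenue from a job is fixed, but its cost depends on when the job runs. Starting a job now may waste a chance to run it for free, while holding it may block a job that has not yet arrived.

Wang, Zhang, Yang and Li~\cite{WZYL} formulated this trade-off as the problem GDC-RM. They proved lower bounds for the deterministic rules First-Fit and Best-Fit and proposed a randomized mixture, Random-Fit. They state a competitive ratio of $1.25$ for it when all jobs have the same size. For jobs of different sizes they give no guarantee, and they suggest Yao's principle as a route to a randomized lower bound without stating one.

Their model has two natural parameters. One is the ratio $\rho=v_g/v_{on}$ between the profits of green energy and of on-peak brown energy. The other is the \emph{service quality} $L$, which measures how long clients will wait. They vary $L$ in their simulations, but it appears in none of their bounds. We ask: \emph{How does the best possible competitive ratio depend on $L$ and $\rho$ together?}

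Let $R=R(L)>1$ be the solution of
\begin{equation}\label{eq:R}
R-\ln R=1+\ln(1/L).
\end{equation}
In terms of the Lambert function, $R=-W_{-1}(-L/e)$. Our results are as follows.
\begin{itemize}
\item If $\sigma:=(1-L)\rho\ge e$, every randomized online algorithm has ratio at least $(\ln\sigma-\ln\ln\sigma)/R$, even if it knows the whole energy supply (Theorem~\ref{thm:lower}).
\item If all jobs require the same number of machines, the ratio $6+\ln(\rho/(1-L))/R$ is attainable (Theorem~\ref{thm:upper}). Lengths, deadlines, the number of machines and the energy supply are arbitrary. The algorithm may hold jobs before deciding on them, and it uses a forecast over each job's window.
\item With the same freedoms, arbitrary machine requirements and $L\le1/2$, the optimal ratio is $\Theta(1+\ln\rho/\ln(1/L))$ (Corollary~\ref{cor:order}). A bounded ratio is thus possible exactly when $L$ is polynomially small in $1/\rho$.
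\item Randomness and waiting are both needed (Theorem~\ref{thm:needed}). On jobs that fill the data center, deterministic algorithms have ratio at least $\sqrt{L\rho}/3$. When service qualities may differ, algorithms that fix start times on arrival, as Random-Fit does, have ratio at least $\rho$.
\end{itemize}

One might expect waiting to remove the dependence on prices, since the scheduler sees each job long before it must start. For jobs of equal size and $L\le1/2$ this is true (Corollary~\ref{cor:equal}). The obstacle is a sequence of \emph{shrinking} jobs. A job that is shorter by a factor $L$ can arrive after its predecessor has had to start, and still reach further into the green period. Each such step uses up a factor $1/L$ of the price range $\rho$. The constant $1/R$ is the best rate at which an adversary can spend this range, and our algorithm shows that no input does better.

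\subsection{Problem formulation}

We use the model of~\cite{WZYL} and make explicit when decisions are taken.

\paragraph*{Machine resources}
There are $M$ machines. Time is divided into slots $0,1,2,\dots$, and $[a,b)$ denotes the slots $a,\dots,b-1$.

\paragraph*{Job requests}
Job $j$ has an integer release time $r_j$, length $p_j\ge1$, deadline $d_j$ and machine requirement $q_j\in[1,M]$. We also call $q_j$ its \emph{width}. If it runs, it holds $q_j$ machines for $p_j$ consecutive slots inside $[r_j,d_j)$. The \emph{load} of a slot is the total width running in it, and may not exceed $M$.

\paragraph*{Time-sensitive revenue}
A completed job pays $\beta p_jq_j$. Its least service quality is $L_j=p_j/(d_j-r_j)$. We assume $L_j\le L$ for a known $L\in(0,1)$. In terms of the \emph{latest start} $s_j:=d_j-p_j$, this says
\begin{equation}\label{eq:slack}
(1-L)\,p_j\le L\,(s_j-r_j).
\end{equation}

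\paragraph*{Time-sensitive energy costs}
A busy machine uses one unit of energy per slot. Slot $t$ supplies $g(t)$ free units, which cannot be stored. Further units cost $b(t)$ each, where $b(t)$ is the on-peak price $B^d$ or the off-peak price $B^n$, and $0\le B^n\le B^d<\beta$. Let $\rho=\beta/(\beta-B^d)$. We place no bound on job lengths or on the number of slots in a price period.

\paragraph*{Objective}
We maximize net profit, measured in units of $\beta-B^d$. A slot with load $\ell$ contributes
\[
f_t(\ell)=\frac{\beta\ell-b(t)\max\{0,\ell-g(t)\}}{\beta-B^d}.
\]
Our upper bounds use only that $f_t$ is concave, that $f_t(0)=0$, and that its slopes lie in $[1,\rho]$.

\paragraph*{Online decisions}
Job $j$ is revealed at time $r_j$, by which time $f_t$ is known for all $t<d_j$. In each slot the scheduler sees the new jobs and then chooses which jobs to start. A job that is never started earns nothing and costs nothing. This is more permissive than~\cite{WZYL}, where admission is decided on arrival. Our lower bounds therefore apply to that model too, while our algorithms use the extra freedom.

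\subsection{Related work}

GDC-RM builds on the GreenSlot scheduler of Goiri \emph{et al.}~\cite{Goiri}, and an earlier version of Random-Fit appears in~\cite{WZL}. We do not use the $1.25$ claim of~\cite{WZYL,WZL}, whose proof examines two adjacent slots.

With flat prices, the objective is machine utilization. Lipton and Tomkins~\cite{LT} showed that no constant ratio is possible without slack. Goldwasser~\cite{Goldwasser} showed that slack gives a constant ratio on one machine, and Jamalabadi \emph{et al.}~\cite{JSS} treat parallel machines with commitment. Borodin, He and Mottu~\cite{BHM} obtain constant ratios when each job is announced in advance by a time proportional to its length. We use slack as advance notice of this kind. In their work, however, a job's value does not depend on when it runs.

With varying values and no slack, the ratio is logarithmic in the range of values. This is the case for one-way trading~\cite{EFKT}, and Nekouyan \emph{et al.}~\cite{NSBT} prove the exact ratio $1+\ln(v_{\max}/v_{\min})$ for rentals of a fixed duration. Our constant $1/R$ tends to $1$ as $L\to1$, in agreement with these results. To our knowledge, the joint dependence on slack and prices has not been determined before.

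We borrow several tools. Stopping an increasing sequence of offers at a random time is the standard lower-bound method for trading and interval scheduling~\cite{EFKT,LT}. Investing just enough to keep pace with the optimum comes from~\cite{EFKT,CRP}, and we round these investments machine by machine as in~\cite{NSBT}. We also use the greedy bound for submodular functions~\cite{FNW} and random selection among simulated schedules~\cite{ABFR}. The function $R$ occurs in a different role in the buyback problem, where Ashwinkumar and Kleinberg~\cite{AK} show that it is the optimal randomized ratio for cancellation fee $1/L-1$.

\section{Online Algorithms}

We first prove the lower bounds and then give algorithms that match them.

\begin{definition}[Competitive ratio]
An online algorithm $\ON$ is $c$-competitive if $\OPT\le c\cdot E[\ON]+\delta$ on every input fixed in advance. Here $\OPT$ is the optimal offline net profit, and $\delta$ depends only on $M$, $L$ and $\rho$.
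\end{definition}

All our upper bounds hold with $\delta=0$.

\subsection{Competitive analysis of arbitrary online algorithms}

Our inputs have a single sunrise. All slots are on-peak, $g(t)=0$ for $t<T$, and $g(t)=M$ for $t\ge T$. The algorithm knows this supply. Multiplying it by a factor greater than one changes nothing, so the bounds below also hold under green energy augmentation.

Fix a width $q$, let $m=\lfloor M/q\rfloor$, and count profit in multiples of $q$. There are $n$ batches with increasing release times. Batch $i$ consists of $m$ jobs of width $q$, length $p_i$ and deadline $T+y_i$, where $0<y_i\le p_i$. The input $\mathcal J_N$ consists of batches $1,\dots,N$.

We say that a deterministic algorithm \emph{settles each batch} if the number $a_i$ of batch-$i$ jobs that it runs in slot $T$ is the same on all $\mathcal J_N$ with $N\ge i$. In that case $\sum_i a_i\le m$. No job can start after $T$, so a job that uses green energy occupies slot $T$. Hence
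\begin{equation}\label{eq:on}
\ON(\mathcal J_N)\le\sum_{i\le N}(mp_i+\rho a_iy_i).
\end{equation}
Running batch $N$ as late as possible shows that
\begin{equation}\label{eq:opt}
\OPT(\mathcal J_N)\ge m\rho y_N .
\end{equation}

\begin{lemma}\label{lem:yao}
Fix $n$ and $K>1$. Consider such inputs indexed by a scale $S\to\infty$, with $y_i/S\to K^{i-1}$ and $p_i/S\to\pi_i$. A randomized algorithm that settles each batch for every outcome of its coins has competitive ratio at least
\[
\frac{1+(n-1)(1-1/K)}{1+\rho^{-1}\sum_{i=1}^n\pi_iK^{1-i}} .
\]
\end{lemma}

\begin{IEEEproof}
Draw $N\in\{1,\dots,n\}$ with $\Pr[N\ge i]=K^{1-i}$. By~\eqref{eq:on}, for every outcome of the coins the expected online profit is at most
\[
m\sum_iK^{1-i}p_i+m\rho\max_iK^{1-i}y_i .
\]
After division by $m\rho S$, this tends to the stated denominator. By~\eqref{eq:opt}, $E[\OPT]/(m\rho S)\ge E[y_N]/S$, which tends to the stated numerator. The constant $\delta$ vanishes in the limit.
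\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Let $\sigma=(1-L)\rho\ge e$. For all $M$ and $q\le M$, every randomized online algorithm has competitive ratio at least
\[
\frac{\ln\sigma-\ln\ln\sigma}{R},
\]
even if all jobs have width $q$ and the whole energy supply is known in advance.
\end{theorem}

\begin{IEEEproof}
Let $y_i=\lfloor SR^{i-1}\rfloor$, which is strictly increasing for large $S$. Put $p_n=y_n$ and
\begin{equation}\label{eq:ladder}
p_{i-1}=\lceil p_i/L\rceil,\quad T=p_0,\quad r_i=T+y_i-p_{i-1}
\end{equation}
for $1\le i\le n$. Then $y_i\le p_i$ and $r_i\ge0$. The window of batch $i$ has length $p_{i-1}\ge p_i/L$, so the input is valid.

The latest start of batch $i$ is
\[
T+y_i-p_i<T+y_{i+1}-p_i=r_{i+1}.
\]
Thus every online algorithm settles each batch. We apply Lemma~\ref{lem:yao} with $K=R$ and $\pi_i=R^{n-1}L^{i-n}$. Equation~\eqref{eq:R} gives $R/L=e^{R-1}$, so
\[
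\sum_i\pi_iR^{1-i}=\Big(\frac RL\Big)^{n-1}\sum_i\Big(\frac LR\Big)^{i-1}
\le\frac{e^{(R-1)(n-1)}}{1-L}.
\]

Choose the largest $n\ge1$ with $e^{(R-1)(n-1)}\le\sigma/\ln\sigma$, and let $X=\ln\sigma-\ln\ln\sigma$. The denominator in Lemma~\ref{lem:yao} is at most $1+1/\ln\sigma$. The numerator equals $(n(R-1)+1)/R$, which exceeds $(X+1)/R$ by the choice of $n$. Since $X\le\ln\sigma$, we have $X+1\ge X(1+1/\ln\sigma)$. The ratio is therefore at least $X/R$.
\end{IEEEproof}

If $L$ is rational, we can round $p_n$ up to a multiple of the $n$th power of its numerator. This does not affect the limits, and it makes $L_j=L$ for every job. Theorem~\ref{thm:lower} then holds even with one common service quality.

The bound becomes polynomial in $\rho$ if we give up either randomness or waiting.

\begin{theorem}\label{thm:needed}
Let $0<L<1$, and let the whole supply be known.
\begin{enumerate}
\item[(a)] Every deterministic online algorithm has ratio at least $\sqrt{L\rho}/3$ on jobs of width $M$.
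\item[(b)] Every randomized algorithm that fixes each job's admission and start time on arrival has ratio at least $\rho$. This holds for any common width, provided that jobs may have different service qualities $L_j\le L$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) We may assume $L\rho>1$. Use~\eqref{eq:ladder} with $m=1$, $n=2$, $p_2=y_2=S$ and $y_1=\lfloor S/\sqrt{L\rho}\rfloor$. As before, the algorithm settles each batch. If $a_1=0$, the ratio on $\mathcal J_1$ is at least $\rho y_1/p_1$, which tends to $\sqrt{L\rho}$. Otherwise $a_2=0$, and the ratio on $\mathcal J_2$ is at least $\rho S/(p_1+S+\rho y_1)$. The limit of this is at least $\rho/(2/L+\sqrt{\rho/L})\ge\sqrt{L\rho}/3$.

(b) For an integer $K\ge2$, take $p_i=y_i=SK^{i-1}$, $r_i=i$ and $T=n+\lceil p_n/L\rceil$. Every job has $L_j\le L$, and the algorithm settles each batch on its arrival. Lemma~\ref{lem:yao} gives the bound
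\[
\frac{1+(n-1)(1-1/K)}{1+n/\rho}.
\]
Let $n\to\infty$ and then $K\to\infty$.
\end{IEEEproof}

Part (b) extends the lower bound $v_g/v_{on}$, proved in~\cite{WZYL} for First-Fit, to Random-Fit and every other algorithm that fixes start times on arrival, once job lengths may differ.

\subsection{Randomized algorithm Patient-Fit}

We split the window of job $j$ into its \emph{head} $[r_j,s_j)$ and its \emph{tail} $I_j=[s_j,d_j)$. Profit in heads is easy to collect, because a job that is blocked there can start later. Profit in tails is the hard part. Patient-Fit makes one random choice between two subroutines, one for each part.

Let $\mathcal X$ be a collection of intervals, each with a width, and let $\mathcal X(t)$ be the total width of those that contain $t$. Define
\[
F(\mathcal X)=\sum_t f_t\big(\min\{M,\mathcal X(t)\}\big).
\]
For a feasible schedule this is its net profit. By concavity, $F$ is monotone, submodular and subadditive. An interval associated with job $j$ always has width $q_j$. We write $\mathcal I$ for the collection of all tails.

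\begin{algorithm}
\caption{Head-Fit}
\begin{algorithmic}[1]
\STATE When $j$ arrives, consider all intervals of at most $p_j$ slots inside its head. Choose as its \emph{target} $A_j$ one that increases $F$ of the targets chosen so far by the most.
\STATE In each slot $t$, scan the unstarted jobs with $t\in A_j$, and start each one for which enough machines are free.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:head}
Let $\mathcal A$ be the collection of targets. Then
\begin{equation}\label{eq:split}
\OPT\le2F(\mathcal A)+F(\mathcal I).
\end{equation}
Head-Fit meets the deadline of every job it starts. In each slot $t$, either all jobs with $t\in A_j$ are running, or one of them does not fit.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal O$ consist of the parts of the optimal schedule's intervals that lie in heads. Subadditivity and monotonicity give $\OPT\le F(\mathcal O)+F(\mathcal I)$.

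Each nonempty part $O_j\in\mathcal O$ was a candidate for $A_j$. By submodularity, adding $O_j$ to $\mathcal A$ increases $F$ by no more than choosing $A_j$ did. Summing over $j$ gives $F(\mathcal O)\le F(\mathcal A)+F(\mathcal A)$, which proves~\eqref{eq:split}.

A job started in $A_j$ starts before $s_j$, so it meets its deadline. Since $|A_j|\le p_j$, it runs through the rest of $A_j$. This gives the last claim.
\end{IEEEproof}

For the rest of this subsection all jobs have the same width $q$. We replace $M$ by $\lfloor M/q\rfloor$ and $f_t(\ell)$ by $f_t(q\ell)/q$, and so assume $q=1$. By Lemma~\ref{lem:head}, the load of Head-Fit in slot $t$ is then at least $\min\{M,\mathcal A(t)\}$. Hence it earns at least $F(\mathcal A)$.

Tail-Fit \emph{examines} each job $j$ at time $s_j$, breaking ties in a fixed order. A job is \emph{pending} if it has been released but not examined. An examined job is either discarded or \emph{kept}. A kept job is assigned to a machine, although it may never run there. A machine \emph{covers} the tails of the jobs assigned to it. Its \emph{frontier} is the deadline of the last such job, or $0$ if there is none. The algorithm also gives machine $a$ a weight $\mu_a(t)$ for each slot it covers, and $\mu_a$ of a set of slots is the sum of these weights. Let
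\[
C=4+\frac1R\ln\frac{\rho}{1-L}.
\]

\begin{algorithm}
\caption{Tail-Fit: examining job $j$ at time $s_j$}
\begin{algorithmic}[1]
\IF{every slot of $I_j$ lies in the tails of at least $M$ other jobs that are kept or pending}
\STATE discard $j$;
\ELSE
\STATE keep $j$ and assign it to a machine $a$ with the smallest frontier $\phi$;
\STATE let $E_j=[\max\{s_j,\phi\},d_j)$;
\STATE for $t\in E_j$, set $\mu_a(t)=f_t(k)-f_t(k-1)$, where $k$ machines now cover $t$;
\STATE let $z_j=\mu_a(E_j)/\mu_a(I_j)$;
\STATE let $Z_j$ be the sum of $z_i$ over the earlier jobs $i$ assigned to $a$ with $s_j\in I_i$;
\STATE if $a$ is idle, start $j$ on it with probability $z_j/(C-Z_j)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Only the last step depends on the coins. The first lemma shows that discarding and assigning lose nothing.

\begin{lemma}\label{lem:cover}
Deadlines strictly increase along the jobs assigned to a machine $a$. For each such job, $E_j$ is the part of $I_j$ that $a$ did not already cover, and $0<z_j\le1$. Moreover, if $a(j)$ is the machine of $j$, then
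\[
\sum_{j\text{ kept}}\mu_{a(j)}(E_j)=F(\mathcal I).
\]
\end{lemma}

\begin{IEEEproof}
If $\phi\ge d_j$, the last jobs of all $M$ machines have tails containing $I_j$, and $j$ is discarded. So $\phi<d_j$ for a kept job. The slots of $I_j$ before $\phi$ lie in the tail of the previous job on $a$, and no slot from $\phi$ onward was covered by $a$. All weights lie in $[1,\rho]$, so the claims about $E_j$ and $z_j$ follow.

Fix a slot $t$. Discarding a job never changes the minimum of $M$ and the number of undiscarded tails containing $t$. If the kept jobs whose tails contain $t$ are on different machines, then exactly $\min\{M,\mathcal I(t)\}$ machines cover $t$. Otherwise, two of them share a machine. When the later one is assigned, all frontiers exceed $t$, and all assigned jobs have latest start at most $t$. Then all $M$ machines cover $t$, and the count is again $\min\{M,\mathcal I(t)\}$. The weights of slot $t$ therefore telescope to $f_t(\min\{M,\mathcal I(t)\})$.
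\end{IEEEproof}

The next lemma is the main step. It shows that overlapping jobs on one machine are spaced like the batches in Theorem~\ref{thm:lower}. We need the inequality
\begin{equation}\label{eq:tangent}
1-\frac1w\le\frac{\ln w+\ln(1/L)}{R}\qquad(w>0).
\end{equation}
By~\eqref{eq:R}, the right side equals $1-(1+\ln(R/w))/R$, so~\eqref{eq:tangent} follows from $1+\ln(R/w)\le R/w$.

\begin{lemma}\label{lem:load}
For every machine $a$ and slot $t$, the sum of $z_j$ over the jobs assigned to $a$ with $t\in I_j$ is at most $C$.
\end{lemma}

\begin{IEEEproof}
Number these jobs $1,\dots,n$ in order of examination. We may assume $n\ge3$. They satisfy
\[
s_1\le\dots\le s_n\le t<d_1<\dots<d_n,
\]
and they are consecutive on $a$. Put $x_i=t-s_i$ and $V_i=\mu_a([t,d_i))$. For $i\ge2$ we have $E_i=[d_{i-1},d_i)$. Since all weights are at least $1$,
\begin{equation}\label{eq:z}
z_i\le\frac{V_i-V_{i-1}}{V_i+x_i}.
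\end{equation}

We claim that, for $2\le i\le n-1$,
\begin{equation}\label{eq:sep}
x_{i+1}+(1-L)(d_i-t)<Lx_i .
\end{equation}
When $i$ is examined, the smallest frontier is $d_{i-1}>t$. So every slot from $s_i$ to $t$ already lies in $M$ kept tails. Since $i$ is kept, some slot $u$ with $t<u<d_i$ lies in fewer than $M$ other tails that are kept or pending at that moment.

Now consider the last jobs of the $M$ machines just after job $i+1$ is assigned. None of them is $i$. Their latest starts are at most $s_{i+1}\le t$. Their deadlines are at least $d_i$, because $d_i$ was the smallest frontier. Hence all $M$ of their tails contain $u$. None of these jobs is ever discarded, so one of them, say $k$, had not been released when $i$ was examined. Thus $r_k>s_i$, and~\eqref{eq:slack} gives
\begin{equation}\label{eq:unseen}
(1-L)p_k<L(s_{i+1}-s_i)=L(x_i-x_{i+1}).
\end{equation}
Also $p_k\ge d_i-s_{i+1}=(d_i-t)+x_{i+1}$. Substituting this proves~\eqref{eq:sep}. In particular, $x_i>0$ for $i\le n-1$.

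Let $h$ be the least index in $\{2,\dots,n-1\}$ with $V_h\ge x_h$, and let $h=n$ if there is none. If $h>2$, then~\eqref{eq:z} and the monotonicity of $x_i$ give
\[
\sum_{2\le i<h}z_i\le\frac{V_{h-1}}{x_{h-1}}<1.
\]
For $h<i\le n-1$, inequalities~\eqref{eq:z} and~\eqref{eq:tangent}, together with $x_i<Lx_{i-1}$, give
\[
z_i\le1-\frac{V_{i-1}}{V_i}\le\frac1R\Big(\ln\frac{V_i}{x_i}-\ln\frac{V_{i-1}}{x_{i-1}}\Big).
\]
These terms telescope. If there are any, then $V_h/x_h\ge1$, while~\eqref{eq:sep} gives
\[
\frac{V_{n-1}}{x_{n-1}}\le\frac{\rho\,(d_{n-1}-t)}{x_{n-1}}<\frac{\rho}{1-L}.
\]
Their sum is therefore at most $C-4$. The remaining terms $z_1$, $z_h$ and $z_n$ are each at most $1$.
\end{IEEEproof}

Patient-Fit runs Head-Fit with probability $2/(C+2)$ and Tail-Fit otherwise.

\begin{theorem}\label{thm:upper}
If all jobs have the same width, then Patient-Fit has competitive ratio at most
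\[
6+\frac1R\ln\frac{\rho}{1-L}.
\]
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:load} with $t=s_j$ gives $Z_j+z_j\le C$, so the probabilities in Tail-Fit are valid. We show by induction that it starts each kept job $j$ with probability $z_j/C$. The earlier jobs counted in $Z_j$ share a machine and a slot, so at most one of them is started. The machine is thus idle with probability $1-Z_j/C$, and $j$ is started with probability $z_j/C$.

The machines that cover a slot $t$ hold distinct increments of $f_t$ as their weights. By concavity, any set $Q$ of them satisfies $f_t(|Q|)\ge\sum_{a\in Q}\mu_a(t)$. So the profit of Tail-Fit is at least the sum of $\mu_{a(j)}(I_j)$ over the started jobs. By Lemma~\ref{lem:cover}, its expectation is at least
\[
\sum_{j\text{ kept}}\frac{z_j}{C}\,\mu_{a(j)}(I_j)=\frac{F(\mathcal I)}{C}.
\]
Patient-Fit therefore earns at least $(2F(\mathcal A)+F(\mathcal I))/(C+2)$ in expectation. By~\eqref{eq:split}, this is at least $\OPT/(C+2)$.
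\end{IEEEproof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together determine the leading constant.

\begin{corollary}\label{cor:sharp}
Fix $L\in(0,1)$. For jobs of a common width, the optimal randomized competitive ratio is
\[
\frac{\ln\rho}{-W_{-1}(-L/e)}\pm O(\ln\ln\rho)\qquad(\rho\to\infty),
\]
uniformly in the width and in $M$.
\end{corollary}

The different lengths in Theorem~\ref{thm:lower} are necessary when $L\le1/2$.

\begin{corollary}\label{cor:equal}
If $L\le1/2$ and all jobs have the same length and width, then Patient-Fit with $C=2$ is $4$-competitive for every $\rho$.
\end{corollary}

\begin{IEEEproof}
Let $p$ be the common length. If $n\ge3$ in the proof of Lemma~\ref{lem:load}, then~\eqref{eq:unseen} gives $(1-L)p<L(s_3-s_2)<Lp$, which is impossible. So $n\le2$, and the proof of Theorem~\ref{thm:upper} applies with $C=2$.
\end{IEEEproof}

\subsection{On jobs with arbitrary machine requirements}

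Jobs of different widths cannot be assigned to single machines as above. A coarser treatment of tails still gives the right order of growth.

\begin{theorem}\label{thm:general}
For arbitrary widths there is a randomized online algorithm with competitive ratio at most
\[
24+16\left\lceil\frac{\ln(\rho/(1-L))}{\ln(1/L)}\right\rceil .
\]
\end{theorem}

The proof is in the Appendix.

\begin{corollary}\label{cor:order}
For $L\le1/2$ and arbitrary widths, the optimal randomized competitive ratio is
\[
\Theta\Big(1+\frac{\ln\rho}{\ln(1/L)}\Big),
\]
with constants independent of $M$, $L$ and $\rho$.
\end{corollary}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:general}. For the lower bound, $\ln R\le R/2$ and~\eqref{eq:R} give $R\le2+2\ln(1/L)\le5\ln(1/L)$. If $\rho\ge2e$, then $\sigma\ge\rho/2\ge e$, and
\[
\ln\sigma-\ln\ln\sigma\ge\tfrac12\ln\sigma\ge\tfrac14\ln\rho .
\]
Theorem~\ref{thm:lower} then gives a ratio of at least $\ln\rho/(20\ln(1/L))$. If $\rho<2e$, the trivial lower bound $1$ suffices.
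\end{IEEEproof}

\section{Performance Evaluation}

We evaluate the bounds numerically and report no simulations. Table~\ref{tb:const} lists the leading constant for three service qualities, the last two of which are those simulated in~\cite{WZYL}. The return on patience is small. Making all windows four times as long, from $L=0.2$ to $L=0.05$, lowers the constant by only about $30\%$.

\begin{table}[!ht]
\centering
\caption{Coefficient of $\ln\rho$ in the optimal ratio for a common width}
\begin{tabular}{|l|l|l|l|}\hline
$L$ & $0.5$ & $0.2$ & $0.05$\\ \hline\hline
$R$ & $2.678$ & $3.994$ & $5.744$\\ \hline
$1/R$ & $0.373$ & $0.250$ & $0.174$\\ \hline
\end{tabular}
\label{tb:const}
\end{table}

Corollary~\ref{cor:sharp} concerns thin on-peak margins, that is, large $\rho$. The prices used in~\cite{WZYL} give $\rho\approx5.8$. At that value the lower-order terms dominate, and Theorem~\ref{thm:lower} is not informative for the tabulated $L$. Theorem~\ref{thm:needed}(b) still gives a lower bound of about $5.8$ for algorithms that fix start times on arrival.

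\section{Conclusions}

We have determined how the service quality limits online scheduling in green data centers. For a scheduler that may hold jobs and has a forecast over their windows, the optimal randomized ratio for jobs of a common width grows as $(\ln\rho)/R(L)$. For arbitrary widths and $L\le1/2$, it has order $1+\ln\rho/\ln(1/L)$.

Three questions remain open. Our bounds for a common width differ by a term of order $\ln\ln\rho$. We do not know the leading constant for arbitrary widths. Finally, we have no matching algorithm that must decide admission on arrival but may choose start times later.

\appendix[Proof of Theorem~\ref{thm:general}]

Let $\lambda=\ln(\rho/(1-L))/\ln(1/L)$ and $H=1+\lceil\lambda\rceil$. Call a job \emph{narrow} if $q_j\le M/2$ and \emph{wide} otherwise. We use the following fact twice: if a job does not fit beside running jobs of its own class, then their load exceeds $M/2$.

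\paragraph*{Heads}
Compute the targets $\mathcal A$ for all jobs. Choose one class by a fair coin, and run the second step of Head-Fit on that class only. Let $\mathcal A'$ be its targets. As in Lemma~\ref{lem:head}, in each slot $t$ either all jobs of the class with $t\in A_j$ are running, or one of them does not fit. So the load is at least $\frac12\min\{M,\mathcal A'(t)\}$. By concavity the profit is at least $F(\mathcal A')/2$, and by subadditivity its expectation is at least $F(\mathcal A)/4$.

\paragraph*{Tails}
Define the \emph{extended tail} $I_j^+=[s_j,\,d_j+\lfloor p_j/\rho\rfloor)$. Examine jobs at their latest starts, as before. Discard $j$ if, in every slot of $I_j$, the extended tails of kept jobs and the tails of other pending jobs have total width at least $M$. Otherwise keep $j$, and call a slot $u_j\in I_j$ where this condition fails its \emph{witness}.

Let $\mathcal K$ and $\mathcal K^+$ be the final collections of kept tails and kept extended tails. At any moment, consider the kept extended tails together with the tails of all unexamined jobs. In each slot, the minimum of $M$ and their total width never decreases. Hence $F(\mathcal I)\le F(\mathcal K^+)$. Extending the tail of $j$ increases $F$ by at most $\rho q_j\lfloor p_j/\rho\rfloor\le p_jq_j$. Therefore
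\begin{equation}\label{eq:ext}
F(\mathcal I)\le F(\mathcal K)+\sum_{j\text{ kept}}p_jq_j .
\end{equation}

\begin{lemma}\label{lem:width}
For every slot $t$, we have $\mathcal K(t)<2MH$.
\end{lemma}

\begin{IEEEproof}
List the kept jobs whose tails contain $t$ in order of examination. We may assume that their total width is at least $M$. The shortest prefix of total width at least $M$ has total width less than $2M$. Let $t-x$ be the latest start of its last job. Every job in this prefix has length greater than $x$, so its extended tail contains all slots $u$ with $t-x\le u\le t+x/\rho$. Hence every later job $j$ in the list has $u_j>t+x/\rho$.

Divide the later jobs into groups as follows. Take the first ungrouped job as a \emph{leader}. Its group consists of all ungrouped jobs released by the leader's latest start. Repeat until no job is left.

When a member of a group is examined, every other member is kept or pending. Consider the member with the earliest witness $u$. The tail of every other member contains both $t$ and its own witness, so it contains $u$. The other members therefore have total width less than $M$, and the group has total width less than $2M$.

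Number the leaders $1,\dots,n$ and put $x_i=t-s_i$, so that $x_1\le x$. Leader $i+1$ is released after $s_i$, and~\eqref{eq:slack} gives $(1-L)p_{i+1}<L(x_i-x_{i+1})$. Its tail contains its witness, so $p_{i+1}>x_{i+1}+x/\rho$. Consequently
\[
x_{i+1}+(1-L)\,x/\rho<Lx_i\qquad(1\le i<n).
\]
If $n\ge2$, it follows that $x>0$ and
\[
(1-L)\,x/\rho<Lx_{n-1}\le L^{n-1}x,
\]
so $n-1<\lambda$. In all cases $n\le\lceil\lambda\rceil$, and thus $\mathcal K(t)<2M(n+1)\le2MH$.
\end{IEEEproof}

Simulate $4H$ copies of the data center for narrow jobs and $4H$ copies for wide jobs. At time $s_j$, start a kept job $j$ in the first copy of its class where it fits. Such a copy exists, since otherwise $\mathcal K(s_j)>4H\cdot M/2$, contrary to Lemma~\ref{lem:width}.

Let $P$ be the total profit of the $8H$ copies. Subadditivity gives $P\ge F(\mathcal K)$. Since all slopes are at least $1$, we also have $P\ge\sum_{j\text{ kept}}p_jq_j$. By~\eqref{eq:ext}, $F(\mathcal I)\le2P$. Following one copy, chosen uniformly at random in advance, therefore earns at least $F(\mathcal I)/(16H)$ in expectation.

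\paragraph*{Combining the two}
Use the rule for heads with probability $8/(8+16H)$, and the rule for tails otherwise. By~\eqref{eq:split}, the expected profit is at least
\[
\frac{2F(\mathcal A)+F(\mathcal I)}{8+16H}\ge\frac{\OPT}{24+16\lceil\lambda\rceil}.
\]
This proves Theorem~\ref{thm:general}.

\end{document}
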